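# THE SMALLEST UNWEIGHTED $L_2$ DEVIATION OF WEIGHTED TRIGONOMETRIC DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,2\pi]$, and let $w$ be a positive weight function. Let $f_n$ be obtained by estimating $fw$ by a trigonometric sum of degree $m$ with multipliers $a_\nu$, and then dividing by $w$. Viollaz (1980) used $w$ to suppress the effect of the end points on $\int(f_n-f)^2w^2$. We determine how small $\int(f_n-f)^2$ can be made. Suppose that the multipliers are uniformly bounded and that their average exceeds a fixed positive constant. Apart from this, $m$, $a_\nu$ and $w$ are arbitrary and nonrandom, and they may depend on $n$. Then the least maximal risk over a Hölder class of order $\alpha\in(\frac12,1]$ is
$$n^{-1/2}\exp\Big\{-(1+o(1))\Big(\frac{3\pi^2}{16}\log n\Big)^{1/3}\Big\}.$$
The lower bound already holds for the pair formed by the uniform density and a linear density. The Dirichlet estimator attains it with an explicit weight depending on $n$. For the Fejér estimator with $m\to\infty$, no weight improves the order $n^{-1/2}$. An example shows that the condition on the average of the multipliers cannot be omitted. The proofs rest on rational approximation of a jump.

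*Key words and phrases.* Density estimation, trigonometric series, weight function, end point effects, integrated squared error, rational approximation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with a common density $f$ on $[0,2\pi]$. By a weight function we mean any Borel function $w:(0,2\pi)\to(0,\infty)$. Given $m\ge1$ and real multipliers $a_\nu=a_{-\nu}$, put
$$K(u)=\frac1{2\pi}\sum_{|\nu|\le m}a_\nu e^{i\nu u},\qquad f_n(x)=\frac1{n\,w(x)}\sum_{j=1}^nK(x-X_j)\,w(X_j).\tag{1.1}$$
Up to a translation of the interval, this is the trigonometric estimator of Viollaz (1980). The choice $a_\nu=1$ gives the Dirichlet estimator, and $a_\nu=1-|\nu|/(m+1)$ gives the Fejér estimator.

If $f(0)\ne f(2\pi)$, the periodic extension of $f$ has a jump. A weight which vanishes smoothly at the end points removes the jump from $fw$. For such a weight, and for $f$ with a second derivative of bounded variation, Viollaz's Theorem 6.1 gives the asymptotic normality of
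$$T_n^*=\frac n{2m+1}\int_0^{2\pi}(f_n-f)^2w^2\,dx$$
for the Dirichlet estimator with $m\asymp n^\delta$, $\frac2{11}<\delta<\frac14$. In particular the weighted squared error is $o_p(n^{-3/4})$. However, the factor $w^2$ discounts the very region in which the difficulty arises. We ask how much of this accuracy can be kept for
$$I_n=\int_0^{2\pi}(f_n-f)^2\,dx.$$
We allow $m$, $a_\nu$ and $w$ to depend on $n$, but not on the sample or on $f$.

DEFINITION 1.1. Let $0<\kappa\le1$. The multipliers are *$\kappa$-regular* if $|a_\nu|\le1/\kappa$ for all $\nu$ and $\sum_{|\nu|\le m}a_\nu\ge\kappa(2m+1)$.

The Dirichlet, Fejér, Jackson and de la Vallée Poussin multipliers are regular. So are, for large $m$, all nonnegative multipliers for which Viollaz's Theorem 3.1 gives a nondegenerate limit. Since $|\cos\nu u-1|\le m|u|$, regularity implies
$$K(u)\ge\frac{\kappa m}{2\pi}\qquad\text{for }|u|\le\frac{\kappa^2}{2m}.\tag{1.2}$$

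Let $\mathcal H(\alpha,B)$ be the class of densities with $f\le B$ and $|f(x)-f(y)|\le B|x-y|^\alpha$ on $[0,2\pi]$. Write
$$\rho_n(\gamma)=n^{-1/2}\exp\{-\gamma(\log n)^{1/3}\},\qquad\gamma_0=(3\pi^2/16)^{1/3}.$$
We prove that, for $\frac12<\alpha\le1$ and $B\ge1$, the best risk over $\mathcal H(\alpha,B)$ obtainable with $\kappa$-regular multipliers is $\rho_n(\gamma_0+o(1))$. Thus weighting can improve the order $n^{-1/2}$ by more than any power of $\log n$, but by no power of $n$, however smooth the densities are.

For $w\equiv1$ the order $n^{-1/2}$ is classical. See Hall (1981) for expansions of the error of trigonometric estimates, and van Eeden (1985) and Bertin, El Kolei and Klutchnikoff (2019) for the same obstruction for convolution kernels. The latter authors obtain minimax rates with kernels modified near the boundary, which are not of the form (1.1). Viollaz (1989) studies the mean square error of series estimates at a point. The estimator of Hjort and Glad (1995) has the same multiplicative form as (1.1), with $1/w$ a parametric guess of $f$. The choice $w=1/f$ makes the Dirichlet estimator unbiased, so a lower bound for all weights must involve at least two densities. We know of no earlier bound of this kind.

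The idea of the proofs is as follows. If (1.1) is accurate for two densities whose ratio jumps, then a quotient of two trigonometric polynomials approximates a jump. Newman (1964) showed that quotients do this far better than polynomials, by means of zeros which cluster exponentially at the jump. Such zeros make $w$ very small there, and this inflates the variance. At an interior variance of order $m/n$, reducing the squared bias from $1/m$ to $e^{-\ell}/m$ adds a boundary variance of about $n^{-1}\exp(\ell^3/3\pi^2)$. The balance between these terms gives $\gamma_0$. We take from Newman both the form of the approximating products and the integral inequality behind Lemma 2.1.

Section 2 contains three inequalities, and Section 3 proves the lower bound. Section 4 constructs the optimal weight for the Dirichlet estimator and treats nonnegative kernels. Section 5 shows that regularity is needed. Section 6 draws the conclusions. Two auxiliary functions are studied in the Appendix.

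Functions on $(0,2\pi)$ are extended periodically, so that $f(0-)=f(2\pi)$. We write $\|\cdot\|$ for the norm of $L_2(0,2\pi)$, $|A|$ for Lebesgue measure, and $\langle x\rangle$ for the distance from $x$ to $2\pi\mathbb Z$. The positive constants $c$ and $C$ never depend on $n$, $m$, $a_\nu$ or $w$.

## 2. Three inequalities

Put $\varphi(u)=\log\coth(|u|/2)=2\sum_{j\text{ odd}}e^{-j|u|}/j$. Then
$$\int_{-\infty}^\infty\varphi(u)\,du=\frac{\pi^2}2,\qquad\int_{-\infty}^\infty|u|\varphi(u)\,du<\infty.\tag{2.1}$$
The first lemma is a weighted form of Newman's inequality.

LEMMA 2.1. *There is an absolute constant $\theta\in(0,1)$ with the following property. If $F\not\equiv0$ is analytic and $|F|\le M$ in $|z|<R$, if $0<\varepsilon<\theta R$, and if $|z_0|\le\varepsilon$, then*
$$\int_\varepsilon^{\theta R}\log\frac{\theta R}x\,\bigg|\log\Big|\frac{F(x)}{F(-x)}\Big|\bigg|\,\frac{dx}x\le\frac{\pi^2}2\log\frac M{|F(z_0)|}.$$

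PROOF. We may take $R=M=1$ and $\theta<1/16$. By the Blaschke factorization, $-\log|F|$ is the sum of a nonnegative harmonic function and of the functions $g_p(z)=\log|(1-\bar pz)/(z-p)|$, where $p$ runs over the zeros of $F$. It suffices to prove, for each of these terms $g$, that
$$J(g):=\int_\varepsilon^\theta\log\frac\theta x\,|g(x)-g(-x)|\,\frac{dx}x\le\frac{\pi^2}2g(z_0).$$

If $g$ is nonnegative and harmonic in $|z|<\sqrt\theta$, Harnack's inequality gives $|g(x)-g(-x)|\le Cx\theta^{-1/2}g(z_0)$ for $0<x\le\theta$. Hence $J(g)\le C\sqrt\theta\,g(z_0)$, which suffices for small $\theta$.

There remain the $g_p$ with $|p|<\sqrt\theta$. For these,
$$|g_p(x)-g_p(-x)|\le\varphi(\log(x/|p|))+Cx,$$
the first term being absent if $p=0$. Let $q=\max(|p|,\varepsilon)$. For $\varepsilon\le x\le\theta$ we have $\log(\theta/x)\le\log^+(\theta/q)+|\log(x/|p|)|$. Therefore, by (2.1),
$$J(g_p)\le\frac{\pi^2}2\log^+\frac\theta q+C.$$
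On the other hand, $q\le\sqrt\theta$ gives
$$g_p(z_0)\ge\log\frac1{4q}\ge\log^+\frac\theta q+\frac12\log\frac1\theta-\log4.$$
The constants are absolute, so the conclusion follows for small $\theta$. □

The next lemma carries a bound on most of the real line into a complex disc. The double use of Poisson's inequality is familiar from proofs of the Logvinenko–Sereda theorem; see Havin and Jöricke (1994).

LEMMA 2.2. *Let $F$ be a trigonometric polynomial of degree at most $m$. Let $0<R\le1/m$, $\Lambda\ge0$ and $\Lambda R\log(2/R)\le1$. Suppose that $|F(x)|\le Me^{\Lambda\langle x\rangle}$ outside a set whose measure in a period is at most $R$. Then $|F(z)|\le CM$ for $|z|\le R$, with $C$ absolute.*

PROOF. Take $M=1$ and $F\not\equiv0$. Let $P_t(x)=(2\pi)^{-1}\sinh t/(\cosh t-\cos x)$. Since $e^{\pm imz}F(z)$ is a polynomial in $e^{\pm iz}$,
$$\log|F(x\pm it)|\le mt+(P_t*\log|F|)(x),\qquad t>0.$$
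For $|y|\le R$, use this first to go up by $(R+y)/2$. Then apply it to the translated polynomial to go down by $(R-y)/2$. We obtain
$$\log|F(x+iy)|\le1+(P_R*\log|F|)(x).$$
Now $P_R\le1/(2R)$ and $\int\langle x\rangle P_R(x)\,dx\le CR\log(2/R)$. Let $\mu=\max_x(\log|F(x)|-\Lambda\langle x\rangle)^+$, which is finite. Then
$$\log|F(x+iy)|\le C+\Lambda\langle x\rangle+\mu/2,\qquad|y|\le R.$$
Taking $y=0$ gives $\mu\le2C$, and the lemma follows. □

The last lemma is a standard symmetrization argument; compare Ledoux and Talagrand (1991).

LEMMA 2.3. *Let $Y_1,\dots,Y_n$ be i.i.d. in a finite dimensional space of measurable functions on $(0,2\pi)$, and let $S$ be their sum. Suppose that $f\in L_2$ and $P(\|S-f\|>r)\le1/100$. Then there is a Borel set $\mathcal B$ such that*
$$P(Y_1\notin\mathcal B)\le\frac1{20n},\qquad E(\|nY_1\|^2\mid Y_1\in\mathcal B)\le8nr^2+(\|f\|+5r)^2.$$

PROOF. Let $Y_j'$ be independent copies and put $Z=\|\sum(Y_j-Y_j')\|$. Lévy's inequality uses only the triangle inequality, so it remains valid when norms may be infinite. It gives
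$$P(\max_j\|Y_j-Y_j'\|>2r)\le2P(Z>2r)\le4/100.$$
Hence $nP(\|Y_1-Y_1'\|>2r)\le-\log0.96<1/20$. By Fubini's theorem, some ball $\mathcal B=\{y:\|y-y_0\|\le2r\}$ has the first property.

Now condition all the variables to lie in $\mathcal B$. They remain i.i.d., and $P(\|S-f\|>r)\le1/95$. In particular $\|y_0\|<\infty$. With $\sigma^2=EZ^2$, expansion of the fourth power gives $EZ^4\le3\sigma^4+16r^2\sigma^2$. If $\sigma>4r$, the Paley–Zygmund inequality yields $P(Z>\sigma/2)\ge9/64$, whereas $P(Z>2r)\le2/95$. Thus $\sigma\le4r$, that is, $E\|S-ES\|^2\le8r^2$.

By Chebyshev's inequality $\|S-ES\|\le4r$ with probability at least $\frac12$, so $\|ES-f\|\le5r$. Finally, $E\|nY_1\|^2=nE\|S-ES\|^2+\|ES\|^2$. □

## 3. The lower bound

We now bound $I_n$ from below in probability, with no assumption on the weight.

THEOREM 3.1. *Let $f^{(1)},f^{(2)}$ be positive Hölder continuous densities on $[0,2\pi]$ such that*
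$$f^{(1)}(0)f^{(2)}(2\pi)\ne f^{(1)}(2\pi)f^{(2)}(0).\tag{3.1}$$
*Let $0<\kappa\le1$ and $\gamma>\gamma_0$. There is an $n_0$ such that, for all $n\ge n_0$, all $m\ge1$, all $\kappa$-regular multipliers and all weight functions,*
$$\max_{i=1,2}P_{f^{(i)}}\big(I_n>\rho_n(\gamma)\big)>\frac1{100}.$$

PROOF. Suppose that, for infinitely many $n$, some estimator makes both probabilities at most $1/100$. We consider only large $n$ of this kind. Put
$$\ell=2\gamma(\log n)^{1/3},\qquad r^2=\rho_n(\gamma)=n^{-1/2}e^{-\ell/2},\qquad V=nr^2\le n^{1/2}.$$

*Step 1: the degree.* Apply Lemma 2.3 under $f^{(1)}$, with $nY_j=K(\cdot-X_j)w(X_j)/w$. Since $f^{(1)}$ is bounded below and $V\to\infty$, we obtain a set $A\subset(0,2\pi)$ with $|A^c|\le C/n$ and
$$\int_A\int_0^{2\pi}K^2(x-s)\frac{w^2(s)}{w^2(x)}\,dx\,ds\le CV.\tag{3.2}$$
The pairs $(x,s)\in A\times A$ with $\langle x-s\rangle\le\kappa^2/(2m)$ form a symmetric set of measure at least $c/m$. The average of $w^2(s)/w^2(x)$ over a symmetric set is at least $1$. Hence, by (1.2),
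$$\int_A\int_0^{2\pi}K^2(x-s)\frac{w^2(s)}{w^2(x)}\,dx\,ds\ge cm.\tag{3.3}$$
Consequently
$$m\le CV,\qquad\eta:=mr^2\le Ce^{-\ell}.\tag{3.4}$$

*Step 2: the size of the weight.* Divide $[-\pi,\pi]$ into an odd number of equal intervals $J_j$, of length between $c/m$ and $\kappa^2/(4m)$. Number them consecutively so that $J_0$ is centered at $0$. Let
$$b_j=m\int_{J_j\cap A}w^2,\qquad b_j'=m\int_{J_j}w^{-2}.$$
By (1.2) and (3.2), $b_ib_j'\le CV$ whenever $|i-j|\le1$. Since $|A^c|=o(1/m)$, all these numbers are positive, hence finite, and Schwarz's inequality gives $b_jb_j'\ge c$. Thus $b_{j\pm1}\le CVb_j\le(n/2)b_j$.

Multiplying $w$ by a constant does not change $f_n$, so we may assume $b_0=1$. Then $b_j\le(n/2)^{|j|}$ and $b_0'\le CV$. By Markov's inequality,
$$|\{x\in J_j\cap A:w^2>n^{|j|}/\eta\}|\le2^{-|j|}r^2,\qquad|\{x\in J_0:w^2<\eta/V\}|\le Cr^2.$$
Also $|j|\le Cm|x|$ on $J_j$. So there is a set $N$ with $|N|\le Cr^2$, outside which
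$$w(x)\le\eta^{-1/2}e^{Cm(\log n)\langle x\rangle},\qquad\text{and}\qquad w(x)\ge(\eta/V)^{1/2}\ \text{ if }x\in J_0.\tag{3.5}$$

*Step 3: two trigonometric polynomials.* Under each density the event $I_n\le r^2$ is not empty. Hence there are trigonometric polynomials $u_1,u_2$ of degree at most $m$ with $\|u_i/w-f^{(i)}\|\le r$. By (3.1) there are linear combinations $g_+,g_-$ of the two densities such that
$$g_+(0+)=g_-(0-)=1,\qquad g_+(0-)=g_-(0+)=0.$$
The same combinations $F_+,F_-$ of $u_1,u_2$ satisfy
$$\|F_\pm/w-g_\pm\|\le Cr.\tag{3.6}$$

Enlarge $N$, keeping $|N|\le Cr^2$, so that $|F_\pm/w-g_\pm|\le\frac14$ outside $N$. Let $\varepsilon=C_1r^2$, with the constant $C_1$ so large that $\varepsilon>|N|$. There are points $x_+\in(0,\varepsilon)$ and $x_-\in(-\varepsilon,0)$ outside $N$. They lie in $J_0$ by (3.4). Thus (3.5) gives
$$|F_\pm(x_\pm)|\ge\tfrac12(\eta/V)^{1/2}.$$

Let $R=m^{-1}(\log n)^{-3}$. By (3.4) and (3.5), Lemma 2.2 applies with $\Lambda=Cm\log n$ and gives $|F_\pm(z)|\le C\eta^{-1/2}$ for $|z|\le R$. Put
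$$H=\log(\theta R/\varepsilon)=\log(1/\eta)-O(\log\ell)\ge\ell-O(\log\ell).$$
For $x=\varepsilon e^t$ define
$$\Delta(t)=\bigg|\log\Big|\frac{F_+(x)}{F_+(-x)}\Big|\bigg|+\bigg|\log\Big|\frac{F_-(x)}{F_-(-x)}\Big|\bigg|.$$
Lemma 2.1, applied to $F_+$ at $x_+$ and to $F_-$ at $x_-$, yields
$$\int_0^H(H-t)\Delta(t)\,dt\le\pi^2\log\frac{CV^{1/2}}\eta\le\frac{\pi^2}4\log n+2\pi^2H.\tag{3.7}$$

*Step 4: the jump.* For $|x|<\pi$ let
$$\omega(x)=|F_+(x)/w(x)-1_{\{x>0\}}|+|F_-(x)/w(x)-1_{\{x<0\}}|.$$
Let $T=\min(H,\ell)$, so that $T\sim\ell$, and let $\alpha>0$ be a Hölder exponent of both densities. By (3.6),
$$\int_{|x|\le\varepsilon e^T}\omega^2\,dx\le Cr^2+C(\varepsilon e^\ell)^{1+2\alpha}\le C\varepsilon.$$
It follows that $\int_0^T[\omega^2(\varepsilon e^t)+\omega^2(-\varepsilon e^t)]e^t\,dt\le C$. Hence $\omega(\pm\varepsilon e^t)\le e^{-t/2}$ for all $t\in[0,T]$ outside a set of measure at most $C$.

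For such $t\ge2$ and $x=\varepsilon e^t$, both $|F_+(x)/F_-(x)|$ and $|F_-(-x)/F_+(-x)|$ are at least $\frac12e^{t/2}$. Their product gives $\Delta(t)\ge t-2$. This inequality is trivial for $t<2$. Therefore
$$\int_0^H(H-t)\Delta(t)\,dt\ge\int_0^T(H-t)t\,dt-CHT\ge\frac{HT^2}6-CHT.$$
We compare this with (3.7). Since $H\ge T\sim\ell\to\infty$,
$$(1-o(1))\,\ell^3/6\le(\pi^2/4)\log n.$$
This means $\gamma^3\le3\pi^2/16$, a contradiction. □

## 4. The Dirichlet and Fejér estimators

The constant $\gamma_0$ cannot be lowered, even if we use only $a_\nu=1$.

THEOREM 4.1. *Let $0<\gamma<\gamma_0$. There are degrees $m(n)$ and weights $w_n$, positive and continuous on $[0,2\pi]$, with the following property. For every $\alpha\in(\frac12,1]$ and $B\ge1$, the Dirichlet estimator satisfies*
$$\sup_{f\in\mathcal H(\alpha,B)}E_fI_n\le\rho_n(\gamma)$$
*for all large $n$.*

PROOF. Since $\gamma<\gamma_0$ is arbitrary, it is enough to obtain the bound $\rho_n(\gamma+o(1))$. Put
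$$\ell=2\gamma(\log n)^{1/3},\quad L=20\log n,\quad d=\Big\lceil\frac{(\ell+\frac52\log\ell)^2}{2\pi^2}\Big\rceil,\quad k=10d,\tag{4.1}$$
and $m=\lceil n^{1/2}e^{-\ell/2}\rceil$. Thus $k\asymp\ell^2$ and $L\asymp\ell^3$. We write $D_m$ for the Dirichlet kernel and $S_mg=D_m*g$.

*The weight.* Let $p=\lceil\log n\rceil$ and $M=\lfloor m/(2p)\rfloor$. The function $[\sin(Mx/2)/(M\sin(x/2))]^{2p}$ is a nonnegative trigonometric polynomial of degree at most $m/2$. It equals $1$ at $0$, so its integral is at least $c/m$. For $\langle x\rangle\ge L/m$ it is at most $(\pi m/(ML))^{2p}\le n^{-2}$. Normalize it to have integral $1$ and call it $J$. Then $J$ has mass at most $1/n$ on $\langle x\rangle\ge L/m$.

The polynomial $G=J*1_{\{\langle x\rangle\ge2L/m\}}$ has degree at most $m/2$ and satisfies
$$0\le G\le1,\qquad G\le1/n\ \text{ if }\langle x\rangle\le L/m,\qquad G\ge\tfrac12\ \text{ if }\langle x\rangle\ge3L/m.$$
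Let $Q$, $W$ and $U$ be the functions defined in the Appendix. Set
$$v(y)=Q(y)W(y)1_{\{y>0\}},\qquad w_+(x)=\sum_{j\in\mathbb Z}v(m(x+2\pi j)),\qquad w_-(x)=w_+(-x).$$
Our weight is
$$w=w_++w_-+G,$$
extended to the end points by continuity.

By (A.1) and Lemma A.2(a), $v(y)\le(CkL)^{6k}e^{-y/(2L)}$ for $y>0$. Since $k\log(kL)=o(\log n)$,
$$w_+(x)\le n^{o(1)}e^{-mx/(2L)},\qquad0<x<2\pi.\tag{4.2}$$
Hence $\sup w\le n^{o(1)}$ and $\|w\|\le C$. In the other direction, writing $y=m\langle x\rangle$,
$$w(x)\ge Q(y)W(y)\ge cQ(0)\ \text{ if }y\le3L,\qquad w(x)\ge\tfrac12\ \text{ if }y\ge3L.\tag{4.3}$$
By Lemma A.1,
$$Q(0)^{-2}=n^{(\gamma/\gamma_0)^3/2+o(1)}\le mn^{-c}.\tag{4.4}$$
In particular $\|1/w\|\le C$.

*The variance.* We have $\int D_m^2\le Cm$. Splitting the integral at $\langle x\rangle=3L/m$ and using (4.2)–(4.4),
$$n\int\operatorname{Var}f_n\le B\int\frac{D_m^2*w^2}{w^2}\le CL\,n^{o(1)}Q(0)^{-2}+Cm\|w\|^2\le Cm.\tag{4.5}$$

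*The bias.* The bias is $(S_m(wf)-wf)/w$. Write
$$wf=f(0)w_++f(2\pi)w_-+G\cdot(J*f)+z,$$
where
$$z=w_+(f-f(0))+w_-(f-f(2\pi))+G\cdot(f-J*f).$$
The third term has degree at most $m$, so it contributes no bias. By (4.2) and the properties of $J$ and $G$, we have $\sup|z|\le n^{o(1)}m^{-\alpha}$. Since $\int|D_m|\le C\log m$ and $\|1/w\|\le C$,
$$\|(S_mz-z)/w\|^2\le n^{-\alpha+o(1)}.\tag{4.6}$$

As $w$ is even, it remains to treat $w_+$. Let $\zeta=QU-v$. For $y>0$,
$$\zeta(y)=Q(y)(U(y)-W(y)),\qquad\zeta(-y)=Q(-y)U(-y).$$
For $y\ge3L$ we have $k\le Cy^{2/3}$. Thus (A.1) and Lemma A.2(c) give
$$|\zeta(\pm y)|\le(2y)^d\Big(\frac{9k}{2y}\Big)^{10d}\le y^{-2d}.\tag{4.7}$$
In particular $QU$ is integrable. By Lemma A.2(e), its Fourier transform is that of $v$ restricted to $[-1,1]$. Comparing the Fourier coefficients of the two periodizations, we obtain
$$S_mw_+(x)-w_+(x)=\sum_{j\in\mathbb Z}\zeta(m(x+2\pi j))=\zeta(mx)+O(1/n),\qquad|x|\le\pi.$$

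By Lemma A.2 and (A.1),
$$\frac{|\zeta(y)|}{Q(y)W(y)}\le C2^{-k/2}\quad(0<y\le3L),$$
and
$$\frac{|\zeta(-y)|}{Q(y)W(y)}\le\begin{cases}C|Q(-y)/Q(y)|,&0<y\le9k,\\ C2^{-k},&9k\le y\le3L.\end{cases}$$
Together with (4.3), (4.7) and Lemma A.1, these bounds give
$$\int_{-\pi}^\pi\frac{\zeta^2(mx)}{w^2(x)}\,dx\le\frac Cm\Big[\int_0^{9k}\frac{Q^2(-y)}{Q^2(y)}\,dy+L2^{-k}+L^{1-4d}\Big]\le\frac{e^{-\ell+o(\ell)}}m.$$

Adding (4.5) and (4.6), we have, uniformly over $\mathcal H(\alpha,B)$,
$$E_fI_n\le\frac{e^{-\ell+o(\ell)}}m+\frac{Cm}n+n^{-\alpha+o(1)}=n^{-1/2}e^{-\ell/2+o(\ell)}.\qquad\square$$

This gain needs a kernel which changes sign. The next theorem covers the Fejér and Jackson estimators.

THEOREM 4.2. *Let $f^{(1)}(x)=1/(2\pi)$ and $f^{(2)}(x)=(x+\pi)/(4\pi^2)$. Suppose that the multipliers are $\kappa$-regular, $m\ge8/\kappa$ and $K\ge0$. Then, for every weight function,*
$$\max_{i=1,2}E_{f^{(i)}}I_n\ge cn^{-1/2},$$
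*where $c>0$ depends only on $\kappa$.*

PROOF. Call the maximum $r^2$; we may assume $r\le1$. The variance under $f^{(1)}$ and inequality (3.3), with $A=(0,2\pi)$, give $m\le C(nr^2+1)$.

The nonnegative functions $g_+=1-x/(2\pi)$ and $g_-=x/(2\pi)$ on $(0,2\pi)$ are linear combinations of the two densities. Hence $F_\pm=K*(wg_\pm)$ satisfy $\|F_\pm/w-g_\pm\|\le Cr$.

Let $h=\kappa^2/(4m)$, and let $b_+$ and $b_-$ be the averages of $w$ over $(0,h)$ and $(-h,0)$. By symmetry assume $b_+\ge b_-$. Positivity and (1.2) give $F_+\ge\kappa mhb_+/(4\pi)$ on $(-h,0)$. On at least half of this interval $w\le2b_-$, and there
$$\frac{F_+}w-g_+\ge\frac{\kappa mh}{8\pi}-\frac h{2\pi}\ge\frac{\kappa^3}{64\pi}.$$
Thus $r^2\ge c/m$. It follows that $r^2(nr^2+1)\ge c$, which proves the theorem. □

## 5. Multipliers which are not regular

Theorem 3.1 is false if the multipliers are only assumed to be bounded. The example below adds a very small distant part to the kernel and a small oscillation to the weight. After division by $w$, their convolution cancels the end point bias.

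THEOREM 5.1. *For every $\epsilon\in(0,1)$ there are degrees, uniformly bounded multipliers and weights, all depending on $n$, such that for every $B\ge1$,*
$$\sup_{f\in\mathcal H(1,B)}E_fI_n=O(n^{-2/3+\epsilon}).$$

PROOF. We work on $[-\pi,\pi]$. Let $b=n^{-1/3}$ and $h=bn^{\epsilon/4}$. Let $K_0(u)=b^{-1}K^*(u/b)$, where $K^*$ is even, continuous and supported on $[-1,1]$. We require that $K^*$ have integral $1$ and vanishing moments of orders $1,\dots,\lceil2/\epsilon\rceil$. Let $w_0(x)=n^{-\tau(x/h)}$, where $\tau$ is smooth, $0\le\tau\le1$, $\tau=1$ on $[-1,1]$, and $\tau=0$ outside $[-2,2]$.

Then $|w_0^{(j)}|\le C_j(h^{-1}\log n)^jw_0$, and $w_0(s)\le2w_0(x)$ for $|s-x|\le b$. Taylor's formula gives $K_0*w_0=w_0(1+O(b))$. Therefore
$$K_0*(w_0f)/w_0=f+\Delta\Psi+O(b),\tag{5.1}$$
where $\Delta=f(0+)-f(0-)$ and $\Psi(x)=\int_{-\infty}^xK_0-1_{\{x>0\}}$. The function $\Psi$ is odd, vanishes outside $[-b,b]$, and has variation at most $C$.

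On $[-3h,3h]$ expand $\Psi=\sum_{\nu\ge1}\beta_\nu\sin(\pi\nu x/3h)$, so that $|\beta_\nu|\le C/\nu$. Let $N=\lceil1/b\rceil$. The $N$th partial sum $\Psi_N$ satisfies $\int_{-3h}^{3h}(\Psi-\Psi_N)^2\le Chb$. Define
$$\psi(s)=\frac1{4\sqrt N}\sum_{\nu\le N}\nu^{-1/2}\cos\frac{\pi\nu s}{3h},\qquad q(u)=\frac{4\sqrt N}{3h}\sum_{\nu\le N}\nu^{1/2}\beta_\nu\sin\frac{\pi\nu u}{3h}\;1_{\{|u|\le3h\}}.$$
Then $|\psi|\le\frac12$, $\int q=0$ and $\int q(u)\psi(x-u)\,du=\Psi_N(x)$. Moreover
$$\int q^2\le\frac{C\log n}{hb},\qquad\Big(\int|q|\Big)^2\le\frac{C\log n}b.$$
Put $w_1=\psi1_{\{7h\le|s|\le17h\}}$, so that $\|w_1\|^2\le Chb\log n$. We take
$$w=w_0+w_1,\qquad K_1(u)=q(12h+u)+q(12h-u),\qquad K=K_0-K_1/n.$$

For $|x|\le2h$, the periodicity and evenness of $\psi$ give
$$K_1*(wf)(x)=f(0+)\Psi_N(x)+f(0-)\Psi_N(-x)+O\Big(h\int|q|\Big)=\Delta\Psi_N(x)+O\Big(h\int|q|\Big).$$
Here $1/(nw)\le1$, with equality on the support of $\Psi$. By (5.1), the integrated squared bias over $|x|\le2h$ is at most $C(hb+h^3b^{-1}\log n)$.

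For $|x|>2h$ we have $w\ge\frac12$. The integrated squared bias there is at most
$$C\Big(b^2+\|w_1\|^2+n^{-2}\Big(\int|q|\Big)^2\Big).$$
The integrated variance is at most
$$\frac Cn\Big(\frac1b+(h+n^{-2})\int q^2\Big)\le\frac{C\log n}{nb}.$$
All these terms are $O(n^{-2/3+\epsilon})$.

Finally, $K$ is even and continuous. Replace it by a Fejér mean of degree so large that the uniform error is at most $n^{-2}$. Since $w(s)/w(x)\le Cn$, this changes $f_n$ by $O(1/n)$. The resulting multipliers are bounded by $\int|K|\le C$. □

## 6. Applications

The two densities of Theorem 4.2 satisfy (3.1) and belong to $\mathcal H(\alpha,B)$ for $\alpha\le1\le B$. Theorems 3.1 and 4.1 therefore give the result announced in the Introduction.

THEOREM 6.1. *Let $\frac12<\alpha\le1$, $B\ge1$ and $0<\kappa\le1$. Let $\mathcal F$ be $\mathcal H(\alpha,B)$, or any fixed subclass containing two positive densities which satisfy (3.1). Then*
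$$\inf\ \sup_{f\in\mathcal F}E_f\int_0^{2\pi}(f_n-f)^2\,dx=n^{-1/2}\exp\Big\{-(1+o(1))\Big(\frac{3\pi^2}{16}\log n\Big)^{1/3}\Big\}.$$
*The infimum is over all degrees, all $\kappa$-regular multipliers and all weight functions. The same formula holds if the infimum is restricted to Dirichlet estimators.*

We return to the statistic $T_n^*$. Let $m=O(n^\delta)$ with $\delta<\frac12$, let the multipliers be $\kappa$-regular, and let the weights be arbitrary. Then $n\rho_n(\gamma)/(2m+1)\to\infty$ for every $\gamma$. By Theorem 3.1, $nI_n/(2m+1)$ fails to be bounded in probability under at least one of the two densities of Theorem 4.2. Both densities satisfy the smoothness hypotheses of Viollaz's Theorem 6.1. So the factor $w^2$ cannot be removed from that theorem at any point of its range $\frac2{11}<\delta<\frac14$, even if the weight is allowed to change with $n$.

## APPENDIX

**On two auxiliary functions.** The parameters are those of (4.1), and $n$ is large.

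**A.1.** Let
$$t_j=\pi\sqrt{2j},\qquad Q(y)=\prod_{j=1}^d(y+e^{t_j-\ell}).$$
Spacing the logarithms of the zeros like $\sqrt j$ is a known refinement of Newman's construction; see Trefethen, Nakatsukasa and Weideman (2021) and the references there. We have $t_d=\ell+\frac52\log\ell+o(1)$, so $e^{t_d-\ell}\le L$. Hence, for $y\ge0$,
$$Q(0)\le Q(y),\qquad|Q(-y)|\le Q(y)\le(y+L)^d.\tag{A.1}$$

LEMMA A.1. *As $n\to\infty$,*
$$\log Q(0)=-(1+o(1))\frac{\ell^3}{6\pi^2},\qquad\int_0^{9k}\frac{Q^2(-y)}{Q^2(y)}\,dy\le e^{-\ell+o(\ell)}.$$

PROOF. Since $d\sim\ell^2/(2\pi^2)$, we have $\sum t_j\sim\ell^3/(3\pi^2)$ and $d\ell\sim\ell^3/(2\pi^2)$. This proves the first assertion.

For $y=e^{t-\ell}$,
$$|Q(-y)/Q(y)|=\exp\Big(-\sum_j\varphi(t-t_j)\Big).$$
Let $\sqrt\ell\le t\le\ell+\log(9k)$. Then $t\to\infty$ and $t_d-t\to\infty$, uniformly. Fix $a>0$. Since $t_{j+1}^2-t_j^2=2\pi^2$, the points $t_j$ cover $[t-a,t+a]$ with gaps $(1+o(1))\pi^2/t$. Comparing with a Riemann sum,
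$$\sum_j\varphi(t-t_j)\ge(1-o(1))\frac t{\pi^2}\int_{-a}^a\min(\varphi,a)\,du.$$
As $a$ is arbitrary, (2.1) shows that the sum is at least $(1-o(1))t/2$, uniformly in this range. Because $dy=e^{t-\ell}dt$, the range contributes at most $e^{-\ell+o(\ell)}$ to the integral. By (A.1), the range $t<\sqrt\ell$ contributes at most $e^{\sqrt\ell-\ell}$. □

**A.2.** Let $\lambda=1/L$, so that $k\lambda\to0$. Put
$$\chi(s)=(s+1)(s^2+1)(s^2+s+1)=s^5+2s^4+3s^3+3s^2+2s+1,$$
$$\Phi(s)=\frac{\chi(s)^k}{(s+\lambda)^{5k+1}},\qquad W(y)=\frac1{2\pi i}\oint_{|s|=1}\Phi(s)e^{sy}\,ds.$$
Let $U(y)$ be the part of this integral taken over the right half of the circle. Both functions are real for real $y$.

LEMMA A.2. *For $y>0$ the following statements hold.*

(a) *$0<W(y)\le12^k(1+y)^{5k}e^{-y/L}$, and $W(y)\ge c$ if $y\le3L$.*

(b) *$|U(y)-W(y)|\le2^{-k/2}$.*

(c) *Both $|U(y)-W(y)|$ and $|U(-y)|$ are at most $(9k/(2y))^k$.*

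(d) *$|U(-y)|\le CW(y)$ if $y\le9k$.*

*Moreover:*

(e) *If $\hat v(\xi)=\int_0^\infty Q(y)W(y)e^{-i\xi y}dy$, then $\hat v(\pm1)=0$ and, for all real $y$,*
$$\frac1{2\pi}\int_{-1}^1\hat v(\xi)e^{i\xi y}\,d\xi=Q(y)U(y).$$

PROOF. Write $\chi(u-\lambda)^k=\sum_{j=0}^{5k}c_ju^{5k-j}$. The residue theorem gives
$$W(y)=e^{-\lambda y}\sum_{j=0}^{5k}c_j\frac{y^j}{j!}.$$
Each coefficient of $\chi(u-\lambda)$ is at least $1-C\lambda$. Hence $c_j\ge(1-C\lambda)^k\ge\frac12$. Also $\sum c_j=\chi(1-\lambda)^k\le12^k$. For $0\le y\le2k$, Markov's inequality for a Poisson variable gives $\sum_{j\le5k}y^j/j!\ge e^y/2$. This sum increases with $y$, so
$$W(y)\ge c\,e^{\min(y,2k)},\qquad0\le y\le3L.\tag{A.2}$$
This proves (a).

On the unit circle $|\Phi|\le2|\chi|^k$. On its left half put $a=-2\operatorname{Re}s\in[0,2]$ and $u=(1-a)^2\in[0,1]$. Then
$$|\chi(s)|^2=(2-a)a^2(1-a)^2=a\,u(1-u)\le\tfrac12.$$
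Since $W-U$ is the integral over the left half, this proves (b). It also gives $|W(-y)-U(-y)|\le e^y$.

On the whole circle $|\chi(s)|\le12|\operatorname{Re}s|$. Both quantities in (c) are therefore at most
$$\sup_{a\ge0}(12a)^ke^{-ay}=\Big(\frac{12k}{ey}\Big)^k,$$
which proves (c).

For $y\le2k$ we have
$$|U(-y)|\le|W(-y)|+e^y\le e^{2\lambda y}W(y)+e^y.$$
For $2k\le y\le9k$, part (c) gives $|U(-y)|\le(9/4)^k\le e^{2k}$. In both cases (A.2) yields (d).

The Laplace transform of $W$ on $(0,\infty)$ is $\Phi$, so $\hat v(\xi)=[Q(-d/ds)\Phi](i\xi)$. The function $\Phi$ has zeros of order $k>d$ at $\pm i$. Hence $\hat v(\pm1)=0$, and integration by parts produces no boundary terms:
$$\frac1{2\pi i}\int_{-i}^i[Q(-d/ds)\Phi](s)\,e^{sy}\,ds=\frac{Q(y)}{2\pi i}\int_{-i}^i\Phi(s)e^{sy}\,ds.$$
The only pole of $\Phi$ is $-\lambda$, so the segment may be replaced by the right half of the unit circle. This proves (e). □
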